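# Optimal capacity of transient coding in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A brief stimulus can evoke neural activity that grows, changes direction and then fades. Bondanelli and Ostojic showed that a linear network of $N$ units can use such transients to associate random inputs with random outputs. Their low-rank connectivity stores $N/\Delta^2<N/4$ pairs before losing stability, where $\Delta$ sets the gain. Here we optimize over all connectivity matrices. We first give an explicit rule that stores $\alpha N$ Gaussian pairs without error, for every $\alpha<1$ and every gain. Activity decays at a prescribed rate, and its maximum amplification stays bounded as $N$ grows. We then prove that no connectivity storing the same pairs can reduce this amplification by more than a universal factor. At strong gain the rule is asymptotically optimal, including the prefactor, and the capacity rises through the plateaus $1/2,2/3,3/4,\dots$ as more amplification is allowed. Finally, close to full load, we show that the least squared amplification is of order $K\log K\,(1+\Delta^2)^K$, where $K=1/(1-\alpha)$.

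## Significance statement

A circuit that amplifies many stimuli risks runaway activity. In low-rank models of transient coding, this risk forces a choice between strong responses and numerous stimuli. We show that a suitable connectivity avoids the choice. The remaining cost is that some activity patterns are amplified more than the stored stimuli. We determine the size of this cost and construct networks that nearly minimize it.

## Introduction

Population responses can discriminate stimuli better while they are changing than after they have settled (Mazor and Laurent, 2005). Non-normal connectivity provides a mechanism for such responses, because it lets activity grow temporarily in a stable network (Murphy and Miller, 2009; Hennequin et al., 2014). Bondanelli and Ostojic (2018) turned this mechanism into an associative code. Their connectivity $\Delta\sum_{i=1}^P u^{(i)}v^{(i)T}$ carries each input $v^{(i)}$ towards an output $u^{(i)}$ with gain $\Delta/e$. For random patterns it is stable up to $P=N/\Delta^2$, and it amplifies only if $\Delta>2$.

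Later studies introduced rotational low-rank channels (Bondanelli et al., 2021), counted amplified directions in networks built from their Schur form (Christodoulou et al., 2022), and maximized amplification under sign and sparsity constraints (Ferguson, 2026). For fixed-point memories, Cohen and Lengyel (2025) found that stability can fail well before storage does. To our knowledge, the optimal capacity for prescribed transient associations has not been determined.

Two classical tools give partial answers. The pseudo-inverse method (Personnaz et al., 1985), applied to all $2P$ vectors, removes interference when $P<N/2$. Pole placement (Wonham, 1967) gives stable discrete-time maps for generic pairs when $P<N$, but does not bound their transients uniformly in $N$. Stabilization can produce very large peaks (Sussmann and Kokotović, 1991), and control costs can grow exponentially when few directions are free to be controlled (Pasqualetti et al., 2014). A useful notion of capacity must therefore account for the size of the transients.

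We start by constructing a continuous-time network for every load below one. We then compare its maximum amplification with that of every other network storing the same pairs, and deduce the capacity. We end with two weaker storage criteria.

## Results

We consider the dynamics $\dot r=-r+Jr$, with a real $N\times N$ connectivity $J$ and propagator $\mathbf P_t=e^{t(J-I)}$. The $P$ inputs and $P$ outputs are the columns of two $N\times P$ matrices $V$ and $U$, whose entries are independent $\mathcal N(0,1/N)$ variables. We let $N\to\infty$ with load $P/N\to\alpha$.

Fix a readout time $t^*>0$, a gain $G$ and a decay rate $\gamma>0$. The network *stores* the pairs if

$$\mathbf P_{t^*}V=GU. \tag{1}$$

This prescribes the whole state at time $t^*$, so it is more demanding than a condition on readout projections. The *maximum amplification* is

$$A(J)=\sup_{t\ge0}e^{\gamma t}\|\mathbf P_t\|,$$

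the least $A$ such that every trajectory satisfies $\|r(t)\|\le Ae^{-\gamma t}\|r(0)\|$. We write $A_N$ for the infimum of $A(J)$ over all $J$ satisfying Eq. (1).

The results depend on

$$\Delta=Ge^{\gamma t^*},\qquad K=\frac1{1-\alpha},\qquad L=K-1,\qquad k=\lfloor K\rfloor .$$

For $t^*=\gamma=1$ we have $G=\Delta/e$, as in the low-rank model. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants.

### Storing trajectories with rotational dynamics

We look for a metric in which the inputs and the amplified outputs have the same lengths and angles. In such a metric, one rotation maps all inputs onto their outputs. For positive definite $S$, define

$$\Phi(S)=\Delta^2U(V^TS^{-1}V)^{-1}U^T,\qquad \Psi(S)=\Delta^{-2}V(U^TS^{-1}U)^{-1}V^T .$$

The rule has three steps.

1. Iterate $S\mapsto I+\Phi(S)$ and $S\mapsto I+\Psi(S)$ from $S=I$. Call the limits $S_+$ and $S_-$, and set $Q=S_++S_--I$.
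2. Choose a real antisymmetric $\Omega$, with $\|\Omega\|\le\pi$, such that $e^\Omega Q^{-1/2}V=\Delta Q^{-1/2}U$.
3. Set

$$J_\star=(1-\gamma)I+\frac1{t^*}Q^{1/2}\Omega Q^{-1/2}. \tag{2}$$

Every eigenvalue of $J_\star$ has real part $1-\gamma$. Increasing the load therefore does not slow the asymptotic decay.

### Minimal amplification at a given load

Our main result is that this rule works at every load below one and is nearly optimal (see *Methods*).

**Theorem.** *For every $\alpha\in(0,1)$ and $\Delta\ge1$ there is a finite deterministic number $a=a(\alpha,\Delta)$ such that the following statements hold almost surely.*

*(i) For all large $N$, the network $J_\star$ is well defined and stores the pairs. Moreover, $\limsup_N A(J_\star)\le a$.*

*(ii) For a universal constant $c>0$, we have $\liminf_N A_N\ge c\,a$.*

*(iii) For fixed $\alpha$ and $\Delta\to\infty$, both $a$ and $\liminf_N A_N$ equal $(1+o(1))\,C_\alpha\Delta^k$, where*

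$$C_\alpha^2=\inf_{L<x<k}\frac{H(x)}{k-x},\qquad H(x)=\frac{x(x+1)}{x-L}\prod_{j=1}^{k-1}\frac{x-j}{L-x+j}. \tag{3}$$

*(iv) There is a universal constant $c_0$ such that, whenever $K\ge c_0\Delta^2$,*

$$a^2\asymp K\log K\,(1+\Delta^2)^K . \tag{4}$$

For $\alpha<1/2$, minimizing in Eq. (3) gives

$$C_\alpha=\frac{\sqrt{1-\alpha}}{1-\sqrt{2\alpha}}. \tag{5}$$

The exponent $k$ has a geometric origin. The inputs span a subspace of codimension about $N/K$. When $K>k$, counting dimensions gives a trajectory that lies in this subspace at all the times $0,t^*,\dots,(k-1)t^*$. Eq. (1) forces the network to amplify it $k$ times in succession.

### Capacity of the network

Given an amplification budget $A$, let $\alpha_c(\Delta,A)$ be the supremum of the loads for which $A_N\le A$ with probability tending to one, where $P=\lfloor\alpha N\rfloor$. Deleting pairs cannot increase $A_N$. We can therefore invert the bounds in the theorem, which gives three regimes.

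First, let $A=b\Delta$ with $b>1$ fixed. (A single pair already requires $A\ge(1-o(1))\Delta$.) As $\Delta\to\infty$, the capacity converges to the unique solution in $(0,1/2)$ of

$$\sqrt{1-\alpha}=b\,(1-\sqrt{2\alpha}).$$

For $b=3$ this solution exceeds $1/4$. In the same limit, the low-rank capacity $1/\Delta^2$ vanishes.

Second, let $A=\Delta^\theta$, where $\theta>1$ is not an integer. Then

$$\lim_{\Delta\to\infty}\alpha_c(\Delta,\Delta^\theta)=\frac{\lfloor\theta\rfloor}{\lfloor\theta\rfloor+1}. \tag{6}$$

Third, for fixed $\Delta$ and $A\to\infty$,

$$\frac1{1-\alpha_c}=\frac{2\log A-\log\log A-\log\log\log A}{\log(1+\Delta^2)}+O_\Delta(1).$$

In particular, the capacity approaches one pair per neuron, and no finite budget reaches that value.

### Robustness and weaker storage criteria

The norm of $J_\star$ is at most $|1-\gamma|+\pi a/t^*+o(1)$. By Gronwall's inequality, any perturbation of the connectivity with norm below $\gamma/A(J_\star)$ preserves stability. Neither bound deteriorates as $N$ grows.

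The plateaus survive small storage errors. Suppose that $K$ is not an integer, and require only

$$\|G^{-1}\mathbf P_{t^*}V-U\|_F^2\le\epsilon^2P.$$

For $\epsilon$ below a threshold depending only on $\alpha$, every such network still has $A(J)\ge c_\alpha\Delta^k$ for large $N$, with $c_\alpha>0$ (Appendix E).

One can instead constrain only the readout projections, as Bondanelli and Ostojic did. We then ask that the entries of $G^{-1}U^T\mathbf P_{t^*}V-I$ tend uniformly to zero. At any load $\alpha>0$, this requires $A\ge\Delta\sqrt\alpha-o(1)$, and it is achievable with $A\le1+4\Delta(1+\sqrt{2\alpha})+o(1)$ (Appendix E). For $A\ge10\Delta$, the capacity under this criterion is thus of order $(A/\Delta)^2$. It can exceed one because the state need no longer be close to the desired output.

## Discussion

The limit $N/\Delta^2$ is a property of the low-rank rule. With unrestricted connectivity, any gain and any decay rate are compatible with exact storage at any load below one. Load and gain together determine the largest transient in the network.

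Several ingredients of the analysis are established. The maps $\Phi$ and $\Psi$ are Riccati maps of the kind used in Kalman filtering, and their combination resembles two-filter smoothing (Fraser and Potter, 1969). Bounding transients by the condition number of a quadratic Lyapunov function is standard (Whidborne and McKernan, 2007). Random-matrix methods were applied to Riccati equations by Vakili and Hassibi (2008) and Bravi et al. (2017). Eq. (2) can be viewed as a high-dimensional counterpart of the rotational channels of Bondanelli et al. (2021). Our contribution is the storage rule and the matching bounds on the peak response over all connectivities.

The rule is non-local, and it enforces neither sparsity nor Dale's law. It fixes the state at $t^*$ without requiring the response to peak at that time. The constant in part (ii) is not optimized, and we have identified the exact leading constant only at strong gain.

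## Methods

Inequalities between self-adjoint matrices or operators refer to the positive semidefinite order. The maps $\Phi$ and $\Psi$ preserve this order and are homogeneous of degree one.

### Exact storage by the rule

Appendix C shows that $S_\pm$ exist almost surely for large $N$. Set

$$Z_+=(V^TS_+^{-1}V)^{-1},\qquad Z_-=(\Delta^2U^TS_-^{-1}U)^{-1}.$$

The fixed-point equations give

$$Q=S_++VZ_-V^T=S_-+\Delta^2UZ_+U^T .$$

Applying the Woodbury identity to each expression yields

$$(V^TQ^{-1}V)^{-1}=Z_++Z_-=(\Delta^2U^TQ^{-1}U)^{-1}.$$

Thus $Q^{-1/2}V$ and $\Delta Q^{-1/2}U$ have the same Gram matrix, and an orthogonal matrix maps the first onto the second. Since $P<N$, we can choose its determinant to be $+1$. It then equals $e^\Omega$ for a real antisymmetric $\Omega$ with $\|\Omega\|\le\pi$. The propagator of $J_\star$ is

$$\mathbf P_t=e^{-\gamma t}Q^{1/2}e^{t\Omega/t^*}Q^{-1/2}.$$

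This gives Eq. (1), together with

$$A(J_\star)^2\le\|Q\|\,\|Q^{-1}\|. \tag{7}$$

### A lower bound for arbitrary connectivity

Let $J$ store the pairs, and put $T=e^{\gamma t^*}\mathbf P_{t^*}$. Then $TV=\Delta U$ and $\|T^n\|\le A(J)$ for all $n$. Since $V(V^TS^{-1}V)^{-1}V^T\le S$, we have $\Phi(S)\le TST^T$.

Given positive weights $\eta_1,\dots,\eta_M$, define $S_M=\eta_MI$ and $S_n=\eta_nI+\Phi(S_{n+1})$. Induction gives $\Phi(S_1)\le\sum_{n=1}^M\eta_nT^n(T^n)^T$. The left side does not depend on $J$, so

$$A_N^2\ge\frac{\|\Phi(S_1)\|}{\eta_1+\dots+\eta_M}. \tag{8}$$

### The limit of large networks

Appendices A–C establish the following facts. The matrices $S_n,S_\pm,Q$ converge almost surely, in moments and extreme eigenvalues, to elements $s_n,s_\pm,q$ of a $C^*$-algebra with faithful normalized trace $\tau$. Also $\|\Phi(S_1)\|\to\|\Phi(s_1)\|$. The elements $s_+$ and $s_-$ are free, and $s_-$ has the law of $s_+$ with $\Delta$ replaced by $1/\Delta$. The norm $\|s_+\|$ is nondecreasing in $\Delta$.

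We define

$$a^2=\|q\|\,\|q^{-1}\|,\qquad q=s_++s_--1\ge1 .$$

Part (i) follows from Eq. (7).

#### Reduction to a two-dimensional recursion

Let $s$ be one of the elements $s_n$ or $s_\pm$. Its law has an atom at the bottom of its spectrum, which is positive. For $\phi>-\min\operatorname{spec}s$, put

$$y=K\tau\big((s+\phi)^{-1}\big),\qquad x=\phi y .$$

As $\phi$ increases, $y$ decreases from $\infty$ to $0$, and $x$ increases from $-\infty$ to $K$. This defines a strictly decreasing function $y=Y_s(x)$. For a constant $s=\eta$, its graph is the line $x+\eta y=K$.

Define the increasing function $g(x)=\Delta^2x/(L-x)$ on $(0,L)$. Appendix B proves two identities for $s=s_n$ and $s=s_+$. First, if $y=Y_{\eta+\Phi(s)}(x)$, then

$$x'=x-1+\eta y\ \in(0,L),\qquad Y_s(x')=y\,g(x'). \tag{9}$$

Second,

$$\|\Phi(s)\|=\Delta^2\inf_{L<x<K}\frac{x(x+1)}{(x-L)\,Y_s(x)}. \tag{10}$$

#### Orbits of the recursion

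Since $s_+=1+\Phi(s_+)$, the graph of $Y_{s_+}$ is invariant under

$$x_{n+1}=x_n-1+y_n,\qquad y_{n+1}=y_n\,g(x_{n+1}).$$

The point of the graph with $y=1$ keeps its abscissa, so it is fixed. This abscissa solves $g(x)=1$ and equals

$$x_*=\frac L{1+\Delta^2}.$$

If $x_n>x_*$, then $y_n<1$, so $x_{n+1}<x_n$ and $y_{n+1}>y_n$. This implies $g(x_{n+1})>1$, hence $x_{n+1}>x_*$. The orbit therefore converges monotonically to $(x_*,1)$. The same argument applies on the other side of $x_*$.

We use the integer $w=2+\lceil\sqrt{x_*}\rceil$, which satisfies $x_*+w\le w^2\le4(x_*+w)$. Because $L-x_*=\Delta^2x_*$,

$$\frac1{g(x)}\le\frac{x_*}{x}\le1-\frac1w\qquad\text{for }x_*+w\le x<L. \tag{11}$$

For a starting point $x_1\in(L,K)$, we compare three sequences:

- the orbit $(x_n,y_n)$ on the graph of $Y_{s_+}$;
- the translation $\bar x_n=x_1-n+1$;
- the weighted orbit, defined by $\tilde x_1=x_1$, $\tilde y_n=Y_{s_n}(\tilde x_n)$ and $\tilde x_{n+1}=\tilde x_n-1+\eta_n\tilde y_n$.

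By Eq. (9), for $2\le n\le M$ we have $0<\tilde x_n<L$ and $\tilde y_n=\tilde y_{n-1}g(\tilde x_n)$. Also $\tilde x_n\ge\bar x_n$.

### Optimality up to a universal factor

We prove that

$$a^2\lesssim\frac{\|s_+\|}{w}\lesssim\liminf_N A_N^2. \tag{12}$$

This gives part (ii). Together with part (i), it also gives $a^2\asymp\|s_+\|/w$.

#### Smallest eigenvalue of the metric

Define $x_\pm$ by $Y_{s_\pm}(x_\pm)=2$, and let $d=x_*-x_+>0$. The fixed point for $s_-$ has abscissa $L/(1+\Delta^{-2})=L-x_*$, so $x_-<L-x_*$. The positive elements $s_\pm+x_\pm/2$ are free, and both inverses have trace $2/K$. Appendix D therefore gives

$$s_++s_-\ge\frac{K-x_+-x_-}{2}\ge\frac{1+d}2 .$$

Combining this with $q\ge1$ gives $q\ge(1+d)/4$.

Suppose that $d\le x_*/2$. On $[x_*-d,x_*]$ we have

$$(\log g)'=\frac1x+\frac1{L-x}\le\frac3{x_*},$$

so $g\ge e^{-3d/x_*}$ there. The orbit started at $(x_0,y_0)=(x_+,2)$ thus has $y_n\ge2e^{-1/4}>3/2$ for $0\le n\le x_*/(12d)$. Summing its displacements gives

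$$d=\sum_{n\ge0}(y_n-1)\ge\frac{x_*}{24d}.$$

In all cases $d\ge\min(x_*/2,\sqrt{x_*}/5)$, and hence $q\gtrsim w$. Finally, $\Delta\ge1$ gives $\|q\|\le2\|s_+\|$. This proves the first inequality in Eq. (12).

#### Approach to the fixed point

Let $m=\max(1,\lfloor K-x_*-w\rfloor)$. For every $x_1\in(L,K)$ we have $\bar x_m<x_*+2w$. For $2\le n\le m$ we also have $x_*+w<\bar x_n\le x_n<L$. By Eq. (11),

$$x_{n+1}-\bar x_{n+1}=\sum_{j=1}^n y_j\le wy_n\qquad(1\le n\le m). \tag{13}$$

For $2\le n\le m$, the identity $y_{n-1}/(L-x_n)=y_n/(\Delta^2x_n)$ now gives

$$0\le\log\frac{g(x_n)}{g(\bar x_n)}\le\frac{wy_{n-1}}{\bar x_n}+\frac{wy_{n-1}}{L-x_n}\le\frac{2wy_n}{x_*+w}.$$

By Eq. (13) and $y_m<1$, these terms sum to at most $2w^2/(x_*+w)\le8$. Writing $\Pi=\prod_{n=2}^m g(\bar x_n)$, we obtain

$$y_1\Pi\le y_m\le e^8y_1\Pi . \tag{14}$$

Eq. (13) also gives $x_m<x_*+3w$. While $y_n<1/2$, the abscissa drops by more than $1/2$ per step, and it must stay above $x_*$. Hence

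$$y_n\ge\tfrac12\qquad(n\ge m+6w). \tag{15}$$

#### Choice of the weights

Take $M=m+7w+\lceil K\rceil$ and

$$\eta_n=\begin{cases}1/K,&n<m,\\ w,&n=m,\\ 1,&m<n\le m+7w,\\ (1-1/w)^{\,n-m-7w},&m+7w<n\le M.\end{cases}$$

The weights sum to at most $9w$. We claim that $Y_{s_1}\le4e^8Y_{s_+}$ on $(L,K)$.

Suppose instead that $\tilde y_1>4e^8y_1$ for some $x_1$. By Eq. (14), $\tilde y_m\ge\tilde y_1\Pi\ge4y_m$. By Eq. (13),

$$\tilde x_{m+1}\ge\bar x_{m+1}+4wy_m\ge x_{m+1}.$$

Since $g$ is increasing, induction gives $\tilde x_n\ge x_n>x_*$ and $\tilde y_n\ge4y_n$ for $m<n\le m+7w$. From $n=m+6w$ to the end of this range, Eq. (15) gives $\tilde y_n\ge2$, so the abscissa increases by at least one per step. At $n=m+7w$ we therefore have

$$\tilde x_n\ge x_*+w,\qquad \eta_n\tilde y_n\ge2 .$$

By Eq. (11), both inequalities persist up to $n=M$, and the abscissa keeps increasing by at least one per step. Thus $\tilde x_M>L$, which contradicts Eq. (9).

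The claim and Eqs. (8) and (10) give

$$\liminf_N A_N^2\ge\frac{\|s_+\|-1}{36e^8w}.$$

Since also $A_N\ge1$, the second inequality in Eq. (12) follows.

### Strong gain

We prove part (iii). Fix $\alpha$, and put $D(x)=\prod_{j=1}^{k-1}g(x-j)$ for $L<x<K$. All the arguments $x-j$ lie in $(0,L)$. Eq. (10) becomes

$$\|\Phi(s)\|=\Delta^{2k}\inf_{L<x<K}\frac{H(x)}{D(x)Y_s(x)}. \tag{16}$$

#### Upper bound

Fix $x_1\in(L,k)$. Consider any sequence $\Delta\to\infty$ along which $D(x_1)y_1$ has a finite limit $\rho$. Then $y_1=O(\Delta^{-2(k-1)})$. Induction gives

$$y_n=O(\Delta^{-2(k-n)}),\qquad x_n=\bar x_n+O(\Delta^{-2})\qquad(n\le k),$$

and therefore $y_k\to\rho$. Since $0<x_{k+1}\to x_1-k+\rho$, we must have $\rho\ge k-x_1$.

Optimizing over $x_1$ in Eq. (16) gives $\|s_+\|\le(C_\alpha^2+o(1))\Delta^{2k}$. The norm $\|s_-\|$ stays bounded, and $a^2\le\|s_+\|+\|s_-\|$. Thus $a\le(C_\alpha+o(1))\Delta^k$.

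#### Lower bound

Take $M=k+1$, with $\eta_k=1$ and all other weights equal to $1/\Delta$. For every $x_1\in(L,K)$,

$$\tilde y_k\ge D(x_1)\tilde y_1,\qquad \tilde x_{k+1}\ge x_1-k+\tilde y_k,\qquad \frac{\Delta^2\tilde x_{k+1}\tilde y_k}{L}\le\tilde y_{k+1}\le K\Delta .$$

The last inequality uses $\tilde x_M+\eta_M\tilde y_M=K$. It follows that $\tilde y_k(\tilde y_k+x_1-k)\le K^2/\Delta$, and so

$$D(x_1)\tilde y_1\le\max(k-x_1,0)+K\Delta^{-1/2}.$$

We also have $H\ge1/(k-1)!$ on $(L,K)$. Indeed, the smallest factor in its numerator is $x-k+1\ge x-L$, the others exceed one, and $L-x+j<j$. Eq. (16) now gives

$$\frac{\Delta^{2k}}{\|\Phi(s_1)\|}\le C_\alpha^{-2}+(k-1)!\,K\Delta^{-1/2}.$$

The weights sum to $1+k/\Delta$, so Eq. (8) completes the proof of part (iii).

### High load

We prove part (iv). If $c_0$ is large enough, $K\ge c_0\Delta^2$ implies $w\asymp\sqrt{x_*}$, $3w\le x_*/2$ and $m\ge2$. On $[x_*,x_*+3w]$ we then have $(\log g)'\le3/x_*$, and hence $0\le\log g\le9w/x_*$. Eq. (15) gives

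$$\tfrac12e^{-54w^2/x_*}\le y_m<1 .$$

By Eq. (14), $1/Y_{s_+}(x_1)\asymp\Pi$, uniformly in $x_1\in(L,K)$.

Write $x_1=L+\xi$ with $0<\xi<1$, and put $\bar x=\bar x_m\in(x_*,x_*+2w)$. Expressing the product through Gamma functions gives

$$\Pi=\Delta^{2\xi}\,\Gamma(1-\xi)\,\frac{\Gamma(L+\xi)}{\Gamma(L+1)}\;\bar x\;\Delta^{2(L-\bar x)}\binom L{\bar x}.$$

By Stirling's formula,

$$\Delta^{2(L-\bar x)}\binom L{\bar x}\asymp\sqrt{\frac{L}{\bar x(L-\bar x)}}\;(1+\Delta^2)^L\exp\Big(-\int_{x_*}^{\bar x}\log g\Big)\asymp\frac{(1+\Delta^2)^L}{w}.$$

Also $\Gamma(L+\xi)/\Gamma(L+1)\asymp K^{\xi-1}$ and $\bar x\asymp w^2$. Substituting into Eq. (10) yields

$$\|s_+\|-1\asymp wK(1+\Delta^2)^K\inf_{0<\xi<1}\frac{\Gamma(1-\xi)(K\Delta^2)^\xi}{\xi}.$$

Since $\Gamma(1-\xi)\ge1$, the infimum is at least $e\log(K\Delta^2)$. The choice $\xi=1/\log(K\Delta^2)$ attains this order. As $\log(K\Delta^2)\asymp\log K$ and $a^2\asymp\|s_+\|/w$, we obtain Eq. (4).

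## Supplementary information

### Appendix A

We use the strong asymptotic freeness theorem of Fan et al. (2021). Consider independent GOE matrices together with deterministic matrices whose polynomials converge in normalized trace and norm to those of a limiting family. Almost surely, the normalized trace and norm of every polynomial in all these matrices converge to those of the same polynomial in the limiting family and in semicircular elements, free from that family and from each other.

Pad $U$ and $V$ with zero columns to make them square. Up to scaling, they are off-diagonal blocks of independent GOE matrices, multiplied by a coordinate projection. They therefore converge in this sense to $u=\mathsf c\,\mathsf p$ and $v=\mathsf c'\mathsf p$. Here the circular elements $\mathsf c,\mathsf c'$ and the projection $\mathsf p$ are free, and $\tau(\mathsf p)=\alpha$.

We define $\Phi$ and $\Psi$ in the limit by the same formulas, taking the inner inverses on the range of $\mathsf p$. Since $u^*u,v^*v\ge(1-\sqrt\alpha)^2\mathsf p$, all inverses in a finite iteration are norm limits of polynomials. Convergence thus extends to finite iterates. The law of $\Phi(s)$ has an atom of mass $1-\alpha$ at zero, and so does that of $\Psi(s)$.

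We next show that fresh copies of $u,v$ can be used at each step. Take free copies $(u_j,v_j,\mathsf p_j)_{j\in\mathbb Z}$ and label the edges of an infinite path as follows:

$$\cdots\ \mathsf N_{j-1}\ \overset{v_j}{\longleftrightarrow}\ \mathsf P_j\ \overset{u_j}{\longleftrightarrow}\ \mathsf N_j\ \overset{v_{j+1}}{\longleftrightarrow}\ \mathsf P_{j+1}\ \cdots$$

A closed walk from a vertex $\mathsf N_j$, with edge labels $z_1,\dots,z_{2n}$, defines the word $z_1z_2^*\cdots z_{2n-1}z_{2n}^*$. We claim that erasing the indices $j$ does not change its trace.

By the free Wick formula (Nica and Speicher, 2006), the trace is a sum over the non-crossing pairings that match each letter with its adjoint. Take a pairing that is admissible after the indices are erased. It contains a pair of adjacent letters of the same type, $u$ or $v$. Each vertex of the path has only one edge of each type, so these two steps cross the same edge and have the same index. Deleting them and repeating shows that the pairing was admissible before erasure.

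Each region cut out by the pairing corresponds to a single vertex of the path. In both models, it contributes a factor $\alpha$ at a vertex $\mathsf P_j$ and a factor $1$ at a vertex $\mathsf N_j$. This proves the claim.

The traces are faithful, so erasure extends to a trace-preserving isomorphism between the $C^*$-algebras generated by these words at any fixed base vertex. Let $\Phi_j,\Psi_j$ be the maps built from $u_j,v_j$. Expanding inverses in Neumann series shows that $\Phi_j$ takes the algebra based at $\mathsf N_{j-1}$ into that based at $\mathsf N_j$, and that $\Psi_j$ acts in the opposite direction. Both maps commute with erasure.

At $\mathsf N_0$, the iterates of $\Phi$ use the indices $0,-1,-2,\dots$, and those of $\Psi$ use $1,2,\dots$. This has two consequences. In computing the law of $\Phi(s)$ for an iterate $s$, we may take $s$ free from $u,v,\mathsf p$. Also, the iterates of $\Phi$ are free from those of $\Psi$. Both conclusions pass to norm limits.

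### Appendix B

We use the following result of Silverstein and Choi (1995). Let $\nu$ be a finite positive measure with compact support in $(0,\infty)$. Let $\mu$ be the generalized Marchenko–Pastur law whose inverse Cauchy transform is

$$\kappa(\omega)=\frac1\omega+\int\frac{b}{1-\omega b}\,d\nu(b).$$

A real number lies outside the support of $\mu$ exactly when it equals $\kappa(\omega)$ for some $\omega\ne0$ with $1/\omega\notin\operatorname{supp}\nu$ and $\kappa'(\omega)<0$. In that case, $\omega$ is the Cauchy transform of $\mu$ at that number.

By Appendix A, this applies to $z=v^*s^{-1}v$, on the range of $\mathsf p$ with trace $\tau/\alpha$. After the substitution $\phi=-\alpha\omega$, its inverse Cauchy transform is

$$h(\phi)=\tau\big((s+\phi)^{-1}\big)-\frac\alpha\phi=\frac{x-L}{K\phi},$$

where $(x,y)$ is the point of the graph of $Y_s$ with parameter $\phi$. For $\phi>0$, the function $\phi^2h'(\phi)$ decreases strictly from $\alpha$ to $\alpha-1$. Hence $h$ increases from $-\infty$ to a positive maximum $\lambda_0$, and then decreases to zero. The cited result shows that $\lambda_0=\min\operatorname{spec}z$. It also shows that

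$$\varphi(\lambda)=\tau\big((z-\lambda\mathsf p)^{-1}\big),\qquad\lambda<\lambda_0,$$

inverts the increasing branch of $h$.

The same result applies to $f=uz^{-1}u^*=\Delta^{-2}\Phi(s)$, whose inverse Cauchy transform is $1/\lambda+\varphi(\lambda)$. This function is strictly convex on $(0,\lambda_0)$ and diverges at zero. Every value above its infimum on that interval is therefore outside the spectrum of $f$. Conversely, on $(\|f\|,\infty)$ the Cauchy transform of $f$ is positive and continuous, tends to zero, and avoids $\operatorname{spec}z$. It thus stays in $(0,\lambda_0)$. Hence

$$\|f\|=\inf_{0<\lambda<\lambda_0}\Big(\frac1\lambda+\varphi(\lambda)\Big)=\inf_{\phi>0,\ h(\phi)>0}\Big(\frac1{h(\phi)}+\phi\Big).$$

Including the decreasing branch of $h$ does not alter the infimum, since both terms increase there. Substituting $\phi=x/y$ gives Eq. (10).

Now let $(x,y)$ lie on the graph of $Y_{\eta+\Phi(s)}$. At the negative point $-(x/y+\eta)/\Delta^2$, the Cauchy transform of $f$ equals $\lambda=-\Delta^2y/K$. Put $\phi'=\varphi(\lambda)>0$, and let $(x',y')$ be the point of the graph of $Y_s$ with parameter $\phi'$. The inverse transforms of $f$ and of $z$ give, respectively,

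$$x+\eta y=K-\Delta^2y\phi',\qquad x'-L=-\Delta^2y\phi' .$$

Thus $x'=x-1+\eta y$ lies in $(0,L)$, and $y'=x'/\phi'=y\,g(x')$. This is Eq. (9).

### Appendix C

Here $\Delta>0$ is arbitrary, as it was in Appendices A and B. The argument therefore also covers $\Psi$, by exchanging $u$ with $v$ and $\Delta$ with $1/\Delta$. Let $R(s)=1+\Phi(s)$. The iterates $R^n(1)$ are nondecreasing in both $n$ and $\Delta$.

We first show that they are bounded. Fix $x_1\in(L,K)$, and suppose that $Y_{R^n(1)}(x_1)\to0$ along a subsequence. Apply Eq. (9) $k+1$ times with $\eta=1$. By induction, all the resulting ordinates tend to zero, and the abscissa after $j$ steps tends to $x_1-j$. But $x_1-k-1<0$, whereas these abscissas are positive. This contradiction and Eq. (10) give $b=\sup_n\|R^n(1)\|<\infty$.

Next, if $s\le s'\le(1+\epsilon)s$ and $\|R(s)\|\le b$, then

$$R(s)\le R(s')\le(1+\epsilon)R(s)-\epsilon\le\big(1+\epsilon(1-1/b)\big)R(s).$$

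Iterating from the pair $(1,R(1))$ gives

$$\|R^{n+1}(1)-R^n(1)\|\le b^2(1-1/b)^n. \tag{17}$$

So $R^n(1)$ converges in norm to a fixed point $s_+$. Iterating from the pair $(1,b+1)$ shows that $R^n(b+1)$ has the same limit. In particular, $\|R^{n_0}(b+1)\|<b+1$ for some $n_0\ge1$.

By Appendix A, the matrix map satisfies $R^{n_0}((b+1)I)\le(b+1)I$ almost surely for large $N$. Monotonicity then bounds every matrix iterate $R^n(I)$ by $(b+1)I$. Eq. (17) holds for these matrices with $b+1$ in place of $b$. They therefore converge to $S_+$ at a rate independent of $N$, which lets us exchange the limits in $n$ and $N$. This proves the convergence of $S_\pm$ and $Q$ used in *Methods*.

### Appendix D

Let $b_+,b_-$ be free, positive and invertible, with $\tau(b_+^{-1})=\tau(b_-^{-1})=\sigma$. Then $b_++b_-\ge1/\sigma$. This is a form of a known edge bound for free sums (see Lehner, 2001), and we include a proof.

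Let $\zeta$ be the vacuum vector. In the $L^2$ space of $b_\pm$, the Cauchy–Schwarz inequality gives $|\langle\psi,\zeta\rangle|^2\le\sigma\langle b_\pm\psi,\psi\rangle$. In the free product representation, this becomes $b_\pm\ge\sigma^{-1}E_\pm$. Here $E_\pm$ projects onto the span of $\zeta$ and the reduced words that do not begin with a letter from the algebra of $b_\pm$. Since $E_++E_-\ge1$, adding the two inequalities proves the claim.

### Appendix E

We again write $T=e^{\gamma t^*}\mathbf P_{t^*}$.

**Approximate storage.** Let $F=\Delta^{-1}TV-U$, so that $\|F\|_F^2\le\epsilon^2P$. At most $\epsilon P$ singular values of $F$ exceed $\sqrt\epsilon$. The extreme singular values of $U$ and $V$ converge to $1\pm\sqrt\alpha$. For small $\epsilon$ and large $N$, the range of $V$ therefore contains a subspace $\mathcal D$, of dimension at least $(1-\epsilon)P$, on which

$$\|Tr\|\ge\tfrac14(1-\sqrt\alpha)\,\Delta\|r\|.$$

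If $K>k$ and $\epsilon$ is small, then $k\operatorname{codim}\mathcal D<N$. Some nonzero $r$ then has $r,Tr,\dots,T^{k-1}r\in\mathcal D$. Hence $A(J)\ge\|T^k\|\ge\big((1-\sqrt\alpha)/4\big)^k\Delta^k$.

**Readout projections.** Taking the trace of the readout condition gives

$$(1-o(1))\Delta P\le\operatorname{Tr}(TVU^T)\le A(J)\sqrt N\,\|VU^T\|_F .$$

Since $\|VU^T\|_F^2/P\to1$, we obtain $A(J)\ge\Delta\sqrt\alpha-o(1)$.

For the construction, let $E$ project onto the first $\lfloor N/2\rfloor$ units, and set

$$B=EUV^T(I-E),\qquad J=\Big(1-\gamma-\frac1{t^*}\Big)I+\frac{4e\Delta}{t^*}B .$$

Since $B^2=0$, we have $T=e^{-1}I+4\Delta B$ and $A(J)\le1+4\Delta\|B\|$. Conditionally on $V$, the restriction of $EU$ to the range of $V^T(I-E)$ is Gaussian, with norm at most $\sqrt2+o(1)$. Also $\|V^T(I-E)\|\le\sqrt\alpha+2^{-1/2}+o(1)$. Thus $\|B\|\le1+\sqrt{2\alpha}+o(1)$.

Finally, $U^TBV=(U^TEU)(V^T(I-E)V)$. Each factor differs from $I/2$ entrywise by $O(\sqrt{\log N/N})$, and the entries of $U^TV$ obey the same bound. In the $(i,j)$ entry of the product, condition on $u^{(i)}$ and $v^{(j)}$. The terms whose summation index differs from $i$ and $j$ are then independent products of independent centered Gaussians, each with variance $O(1/N)$. Bernstein's inequality and a union bound show that their sums are uniformly $O(\sqrt{\log N/N})$, almost surely. The entries of $\Delta^{-1}U^TTV-I$ therefore tend uniformly to zero.
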